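# Safe resultants for semicoercive variational hemivariational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The resultant of a load is its restriction to the kernel of a semicoercive form. We ask which resultants are *safe*, in the sense that the variational hemivariational inequality is solvable for every load with that resultant. We treat Lipschitz superpotentials whose Clarke gradient is single-valued almost everywhere, with no condition at infinity, boundary terms of friction or unilateral type, and nondegenerate kernels such as the constants or the affine functions. Every safe resultant is majorized by a large-scale analogue of the Clarke derivative of the energy on the kernel. For a symmetric form with a one-dimensional kernel, strict majorization is sufficient. This determines the safe interval up to its end points, which for the Neumann problem are the lower and upper Banach means of the nonlinearity. For a symmetric form with a kernel of any finite dimension, the same function is the support function of the set of resultants all of whose loads are limits of solvable loads. The sufficiency can fail without symmetry, and for two-dimensional kernels.

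**Keywords:** Variational hemivariational inequalities, Clarke generalized derivative, recession function, Landesman–Lazer condition, Banach means.

## 1. Introduction

An unclamped membrane or plate is in equilibrium only if its supports balance the total force and moments of the load. When the supports obey nonmonotone laws, one obtains a semicoercive variational hemivariational inequality in the sense of Panagiotopoulos [14]. Goeleven and Théra [5] gave a necessary condition and a sufficient condition of Landesman–Lazer type [9] for its solvability; see [13] for later developments.

Both conditions involve the load only through its resultant. They are far apart when the law oscillates, since the first uses its extreme values and the second its least favourable limits at infinity. We ask where the true threshold lies: which resultants guarantee an equilibrium, however the load is distributed?

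Let $\Omega\subset\mathbb R^n$ be open and bounded, and let $V$ be a real Hilbert space with $C_c^\infty(\Omega)\subset V\subset H^1(\Omega)$. We assume that $V\hookrightarrow H^1(\Omega)$ is continuous and $V\hookrightarrow L^2(\Omega)$ is compact. The scalar product and norm of $V$ are $(\cdot,\cdot)$ and $\|\cdot\|$. Let $a(u,v)=\langle Au,v\rangle$ be a continuous bilinear form. Put $N:=\operatorname{Ker}A$, let $P$ be the orthogonal projection onto $N$, and put $d(u):=\|u-Pu\|$.

We write $j^o$ and $\partial^Cj$ for Clarke's directional derivative and generalized gradient [2]. For a *load* $f\in V^*$, Problem $(\mathcal P)$ is to find $u\in K:=\operatorname{Dom}\Phi$ such that
$$a(u,v-u)+\int_\Omega j^o(u,v-u)\,dx+\Phi(v)-\Phi(u)\ge\langle f,v-u\rangle,\qquad\forall v\in K.$$

The following assumptions are in force in all statements.

$(\mathcal H_1)$ $0<\dim N<\infty$, and $a(u,u)\ge c\,d(u)^2$ on $V$ for some $c>0$.

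$(\mathcal H_2)$ Every nonconstant $q\in N$ satisfies $\nabla q\ne0$ a.e.

$(\mathcal H_3)$ $j:\mathbb R\to\mathbb R$ is $k$-Lipschitz, and $\partial^Cj(s)$ is a singleton for a.e. $s$.

$(\mathcal H_4)$ $\Phi:V\to(-\infty,+\infty]$ is convex, $\Phi(0)=0$, $K$ is closed, and $\Phi$ is Lipschitz on $K$. Moreover $\Phi(u+\varphi)=\Phi(u)$ for $u\in V$ and $\varphi\in C_c^\infty(\Omega)$.

$(\mathcal H_5)$ The metric projection $\pi$ onto $C:=K\cap N$ satisfies $\|u-\pi u\|\le\kappa(1+d(u))$ on $K$ for some $\kappa>0$.

Assumption $(\mathcal H_1)$ is the semicoercivity of [5] together with $\operatorname{Ker}(A+A^*)=\operatorname{Ker}A$. Expanding $a(u+tq,u+tq)\ge0$ shows that $a(u,q)=0$ for $q\in N$. Assumption $(\mathcal H_2)$ covers the free membrane ($N$ = constants), the free beam or plate ($N$ = affine functions), and resonance at the first Dirichlet eigenvalue of the Laplacian. Assumption $(\mathcal H_3)$ holds for the primitive of any bounded, a.e. continuous function. Assumption $(\mathcal H_4)$ allows given friction and Signorini conditions on the boundary.

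We put $J(u):=\int_\Omega j(u)\,dx$ and fix a Borel selection $\beta$ of $\partial^Cj$, so that $j'=\beta$ a.e. We also fix $\ell$ such that
$$k\|u-v\|_{L^1}+|\Phi(u)-\Phi(v)|\le\ell\|u-v\|,\qquad\forall u,v\in K.$$
Note that $\pi u=\pi Pu$ and $\|u-\pi u\|^2=d(u)^2+\|Pu-\pi u\|^2$.

**Lemma 1** *(i) If $u\in H^1(\Omega)$ and $\xi$ is a measurable selection of $\partial^Cj(u)$, then $j(u)\in H^1(\Omega)$ and $\nabla j(u)=\xi\nabla u$ a.e.*

*(ii) $J^o(u,v)\le\int_\Omega j^o(u,v)\,dx$ for $u,v\in V$.*

*(iii) $(\mathcal H_5)$ is automatic if $K=V$ or $\dim N=1$. It also holds for $K=\{u\ge0\text{ on }\partial\Omega\}$ if $1\in N$ and $V\hookrightarrow C(\overline\Omega)$.*

**Proof.** (i). This follows from $(\mathcal H_3)$ and the chain rule for Lipschitz functions [10]. That rule gives $\nabla j(u)=j'(u)\nabla u$ a.e., both gradients being zero a.e. on the preimage under $u$ of any null set.

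(ii). See [5, Lemma 2].

(iii). The case $K=V$ is clear. If $N$ is a line, the convex function $\operatorname{dist}(\cdot,K)$ on $N$ vanishes exactly on the interval $C$. Hence $\operatorname{dist}(q,C)\le1+\kappa'\operatorname{dist}(q,K)$ on $N$ for some $\kappa'$. It remains to note that $\operatorname{dist}(Pu,K)\le d(u)$ for $u\in K$. In the last case, $Pu+\|u-Pu\|_{L^\infty}\in C$. □

**Definition 1** *The resultant of $f\in V^*$ is $f|_N\in N^*$. A load is solvable if $(\mathcal P)$ has a solution. A resultant $g$ is **safe** if every load with resultant $g$ is solvable. It is **almost safe** if every such load is a limit in $V^*$ of solvable loads.*

**Definition 2** *Let $F:=(J+\Phi)|_N$. For $w\in N$ and $L>0$, put*
$$\sigma(L,w):=\sup_{q\in C}\,[F(q+Lw)-F(q)],\qquad F^\infty(w):=\lim_{L\to+\infty}\frac{\sigma(L,w)}L.$$
*We call $F^\infty$ the uniform recession function of $F$.*

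As in Clarke's derivative, the base point moves, but here the step tends to infinity. For convex $F$ one recovers the usual recession function. Replacing the limit by a supremum gives the $q$-asymptotic function of [4], which is larger in general.

Let $C_\infty$ and $\Phi_\infty$ be the recession cone and function of convex analysis. Recall from [5] the function
$$\{J^o\}_\infty(w):=\liminf_{t\to+\infty,\ v\to w}\int_\Omega-j^o(tv,-v)\,dx.$$

**Lemma 2** *The limit $F^\infty(w)$ exists and equals $\inf_{L>0}\sigma(L,w)/L$. It is finite if $w\in C_\infty$ and equals $+\infty$ otherwise. Moreover,*
$$\{J^o\}_\infty(w)+\Phi_\infty(w)\le F^\infty(w)\le\int_\Omega\big(w^+\sup\beta-w^-\inf\beta\big)dx+\Phi_\infty(w).\tag{1}$$

**Proof.** If $w\notin C_\infty$, then $C+Lw\not\subset C$, so $\sigma(L,w)=+\infty$ for all $L$. Otherwise $\sigma(\cdot,w)$ is subadditive and $|\sigma(L,w)|\le\ell L\|w\|$, so Fekete's lemma applies. For the first inequality, take $q=0$ and use $\frac d{dt}J(tw)\ge\int_\Omega-j^o(tw,-w)\,dx$ for a.e. $t$. The second follows from $j'=\beta$ and $\Phi(q+Lw)-\Phi(q)\le L\Phi_\infty(w)$. □

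The outer members of (1) are the thresholds in the sufficient and the necessary condition of [5]. We prove the following.

- Every almost safe resultant satisfies $g\le F^\infty$ (Theorem 1).
- If $a$ is symmetric and $\dim N=1$, then $g<F^\infty$ on $N\setminus\{0\}$ implies that $g$ is safe (Theorem 2).
- If $a$ is symmetric, $F^\infty$ is the support function of the almost safe set, whatever $\dim N$ is (Theorem 3).

Propositions 2 and 4 identify different thresholds when the kernel consists of the constants and all nonsymmetric forms are admitted, for $\Phi=0$ and uniformly continuous $\beta$. For $\dim N\ge2$ we determine the safe set, up to its boundary, only for the laws of Corollary 2.

For oscillating nonlinearities, the closest earlier results are sufficient conditions. These include the condition of Ahmad, Lazer and Paul [1], which requires $F-g\to+\infty$ or $F-g\to-\infty$ at infinity, the potential Landesman–Lazer conditions and their refinements [3], [15], [17], and conditions on oscillating potentials [7]. Proposition 3 is a local, nonsmooth form of the mechanism used in [1] and [7]. Gossez and Omari [6] answered a question similar in spirit to ours: under a growth restriction, they characterized the Neumann problems solvable for all bounded data. There the nonlinearity must be unbounded.

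The main new step here is the matching necessary condition. For periodic nonlinearities, averaging by a large forcing term appears in Kannan and Ortega [8], and averaging along large kernel elements in Solimini [16]. Without periodicity, one load must produce averaging at all points of the noncompact kernel at once. We obtain such a load by placing oscillations of widely separated frequencies in different parts of $\Omega$.

## 2. Necessary conditions for a resultant to be safe

In this section $a$ need not be symmetric. We first show that a single perturbation turns the Clarke derivative into a difference quotient, uniformly near $N$.

**Proposition 1** *Let $w\in N$ and $L,R,\varepsilon>0$. There exists $\varphi\in C_c^\infty(\Omega)$ such that*
$$\left|\int_\Omega j^o(y+\varphi,w)\,dx-\frac{J(y+Lw)-J(y)}L\right|\le\varepsilon$$
*for all $y\in V$ with $d(y)\le R$.*

**Proof.** For measurable $Q\subset\Omega$ and $\varphi,y\in H^1(\Omega)$, put
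$$e_Q(\varphi,y):=\int_Q\Big[j^o(y+\varphi,w)-\frac{j(y+Lw)-j(y)}L\Big]dx.$$
Then $|e_Q|\le2k\|w\|_{L^1(Q)}$. For any $u$ we can write $j^o(u,w)=\xi w$ with $\xi$ a measurable selection of $\partial^Cj(u)$. Indeed, take the largest element where $w\ge0$ and the smallest elsewhere.

Part 1. *Let $Q\subset\Omega$ be an open coordinate cube and $\Lambda,\delta>0$. There is $\varphi\in C_c^\infty(Q)$ such that $|e_Q(\varphi,y)|\le\delta$ whenever $\|\nabla y\|_{L^2(\Omega)}\le\Lambda$.*

Take $\zeta\in C_c^\infty(Q)$. Cut $Q$ into slabs of width $h$ perpendicular to the $x_1$-axis. Let $\theta(x_1)$ be continuous, affine on each slab, and alternately $0$ and $1$ on their faces. Put $\varphi_0:=\zeta\theta$ and $u:=y+\varphi_0$, with $\xi$ as above.

By Lemma 1, on almost every segment $I$ crossing a slab in the $x_1$-direction,
$$\partial_1j(u)=\xi\,(\pm\zeta/h+\theta\,\partial_1\zeta+\partial_1y).$$
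Let $x^0,x^1$ be the ends of $I$ at which $\theta=0,1$ respectively, and let $\omega:=\int_I(|\partial_1y|+|\partial_1\zeta|)$. Integration gives
$$\Big|\frac1h\int_I\xi\zeta-\big[j\big(y(x^1)+\zeta(x^1)\big)-j\big(y(x^0)\big)\big]\Big|\le k\omega.$$
At each point of $I$, the bracket differs from $j(y+\zeta)-j(y)$ by at most $2k\omega$. Hence
$$\Big|\int_I\big[\xi\zeta-j(y+\zeta)+j(y)\big]\Big|\le3kh\omega.$$
Sum over the slabs, integrate in the other variables, and replace $\zeta$ by $Lw$ on the left. This yields
$$L\,|e_Q(\varphi_0,y)|\le3kh\int_Q(|\partial_1y|+|\partial_1\zeta|)\,dx+2k\|\zeta-Lw\|_{L^1(Q)}.$$
Choose first $\zeta$ and then $h$ so that $|e_Q(\varphi_0,y)|\le\delta/2$ whenever $\|\nabla y\|_{L^2}\le\Lambda+1$. Since
$$|e_Q(\varphi,y)-e_Q(\varphi_0,y+\varphi-\varphi_0)|\le2k\|\varphi-\varphi_0\|_{L^1}/L,$$
any $\varphi\in C_c^\infty(Q)$ close enough to $\varphi_0$ in $H^1$ has the required property.

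Part 2. *Fix $Q$ and $\varphi$. If $y_m\in V$, $d(y_m)\le R$ and $t_m:=\|\nabla y_m\|_{L^2(\Omega)}\to\infty$, then $e_Q(\varphi,y_m)\to0$.*

It suffices to prove this along a subsequence of an arbitrary subsequence. The functions $y_m-Py_m$ are bounded in $H^1$ and $\dim N<\infty$. We may therefore assume that $\nabla y_m/t_m\to\nabla p$ in $L^2$, where $p\in N$ is nonconstant.

Fix $z\in H^1(\Omega)$ and measurable selections $\xi_m$ of $\partial^Cj(y_m+z)$. Then
$$\nabla\frac{j(y_m+z)-j(y_m)}{t_m}=\big(\xi_m-\beta(y_m)\big)\frac{\nabla y_m}{t_m}+\xi_m\frac{\nabla z}{t_m}.$$
The left side and the last term tend to zero in distributions. Thus every weak$^*$ cluster point $\eta$ of $\xi_m-\beta(y_m)$ in $L^\infty$ satisfies $\eta\nabla p=0$. By $(\mathcal H_2)$, $\eta=0$, and so
$$\int_Q\big(\xi_m-\beta(y_m)\big)w\,dx\to0.$$
Apply this with $z=\varphi$ and with $z=sLw$ for each $s\in[0,1]$. The claim follows by dominated convergence in $s$, because
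$$\frac{j(y_m+Lw)-j(y_m)}L=\int_0^1\beta(y_m+sLw)\,w\,ds.$$

Part 3. Choose disjoint open coordinate cubes $Q_1,\dots,Q_r\subset\Omega$ such that the integral of $2k|w|$ is at most $\varepsilon/3$ over each cube and over $\Omega\setminus\bigcup Q_i$. Put $\delta:=\varepsilon/(3r)$ and $\Lambda_0:=1$.

Given $\Lambda_{i-1}$, Part 1 provides $\varphi_i\in C_c^\infty(Q_i)$ with $|e_{Q_i}(\varphi_i,y)|\le\delta$ for $\|\nabla y\|_{L^2}\le\Lambda_{i-1}$. Part 2 then provides $\Lambda_i>\Lambda_{i-1}$ such that the same bound holds when $d(y)\le R$ and $\|\nabla y\|_{L^2}\ge\Lambda_i$.

Put $\varphi:=\sum\varphi_i$, and let $d(y)\le R$. The number $\|\nabla y\|_{L^2}$ lies in at most one interval $(\Lambda_{i-1},\Lambda_i)$. So the bound $\delta$ holds on all cubes except possibly one, and $|e_\Omega(\varphi,y)|\le r\delta+2\varepsilon/3=\varepsilon$. □

**Theorem 1** *Suppose that $\langle f,w\rangle>F^\infty(w)$ for some $w\in N$. Then there is $\varphi\in C_c^\infty(\Omega)$ such that no load in some neighbourhood of $f+A\varphi$ is solvable. Consequently every almost safe resultant, and hence every safe resultant, satisfies*
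$$g(w)\le F^\infty(w),\qquad\forall w\in N.$$

**Proof.** By Lemma 2, $w\in C_\infty$. Put $4\varepsilon:=\langle f,w\rangle-F^\infty(w)$ and $M:=\ell+\|f\|_{V^*}+1$. Consider the loads $f'$ such that
$$\|f'-f\|_{V^*}<1,\qquad\langle f',w\rangle>F^\infty(w)+3\varepsilon.\tag{2}$$
They form a neighbourhood of $f$.

Let $\varphi\in C_c^\infty(\Omega)$ be arbitrary for the moment, and suppose that $y+\varphi$ solves $(\mathcal P)$ for the load $f'+A\varphi$. By $(\mathcal H_4)$, $y\in K$ and
$$a(y,v-y)+\int_\Omega j^o(y+\varphi,v-y)\,dx+\Phi(v)-\Phi(y)\ge\langle f',v-y\rangle,\qquad\forall v\in K.\tag{3}$$
Taking $v=q:=\pi y$ gives
$$c\,d(y)^2\le a(y,y)\le M\|y-q\|\le M\kappa(1+d(y)).$$
Hence $d(y)\le\|y-q\|\le R$, where $R$ depends only on $c,M,\kappa$. In particular, $R$ does not depend on $\varphi$.

Now fix $L$ so large that $(\sigma(L,w)+3MR)/L\le F^\infty(w)+2\varepsilon$, and let $\varphi$ be given by Proposition 1. Take $v=q+Lw$ in (3). Since $a(y,v-y)=-a(y,y)\le0$ and $j^o$ is sublinear in its second argument,
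$$\begin{aligned}L\langle f',w\rangle&\le L\int_\Omega j^o(y+\varphi,w)\,dx+\Phi(q+Lw)-\Phi(q)+MR\\&\le J(y+Lw)-J(y)+L\varepsilon+\Phi(q+Lw)-\Phi(q)+MR\\&\le F(q+Lw)-F(q)+L\varepsilon+3MR\\&\le L\,(F^\infty(w)+3\varepsilon).\end{aligned}$$
This contradicts (2). Finally, $f+A\varphi$ has the same resultant as $f$, because $a(\varphi,\cdot)=0$ on $N$. □

**Remark 1** For the membrane and the plate, $A\varphi\in C_c^\infty(\Omega)$. The obstruction is thus a smooth self-equilibrated load, and does not come from the size of $V^*$.

When $N$ consists of the constants, we identify the resultant with the *mean* $\bar f:=\langle f,1\rangle/|\Omega|$. Nonsymmetric forms then produce a further obstruction. For continuous $\beta$, put
$$\beta^\sharp:=\lim_{L\to\infty}\sup_t\min_{[t,t+L]}\beta,\qquad\beta^\flat:=\lim_{L\to\infty}\inf_t\max_{[t,t+L]}\beta.$$
That friction can destroy solvability is known for the pendulum [12], and the impulsive load below is suggested by that work.

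**Proposition 2** *Let $\beta$ be uniformly continuous, $\Phi=0$, and $V=\{u\in H^1(0,1):u(0)=u(1)\}$. If $\bar f>\beta^\sharp$ or $\bar f<\beta^\flat$, there are $\mu,\nu>0$ such that $\bar f$ is not safe for the form*
$$a(u,v)=\int_0^1(\mu u'v'+\nu u'v)\,dx.$$

**Proof.** The change $u\mapsto-u$ exchanges the two cases, so assume $\beta^\sharp<\bar f-3\delta$ with $\delta>0$. For some $L$, every closed interval of length $L$ contains a point where $\beta<\bar f-3\delta$. Choose $\tau\in(0,1)$ with $\tau(|\bar f|+\delta+k)\le\delta/2$, and put
$$\nu:=\frac\delta{4L},\qquad f:=\bar f-\delta+\frac\delta\tau\mathbf 1_{(0,\tau)}.$$
A solution of $(\mathcal P)$, extended periodically, satisfies $-\mu u''+\nu u'=f-\beta(u)$. Hence
$$u'(x)=\frac1\mu\int_0^\infty e^{-\nu s/\mu}\big(f-\beta(u)\big)(x+s)\,ds,\qquad|u'|\le\frac{\|f\|_{L^\infty}+k}\nu.$$
The periodic function $y:=u-(\mu/\nu)u'$ satisfies $\nu y'=f-\beta(u)$. We can fix $\mu$, independently of $u$, so small that $|\beta(u)-\beta(y)|\le\delta$.

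Integration over $(0,\tau)$ gives $y(\tau)-y(0)\ge\delta/(2\nu)=2L$. Choose $s_0\in[y(\tau)-L,y(\tau)]$ with $\beta(s_0)<\bar f-3\delta$. On $[\tau,1]$ the function $y$ is $C^1$ and $\nu y'\ge\bar f-2\delta-\beta(y)$, so $y'>0$ whenever $y=s_0$. Thus $y(1)\ge s_0\ge y(0)+L$, contrary to periodicity. □

## 3. Sufficient conditions for a resultant to be safe

Suppose that $a$ is symmetric. Fix a load $f$ with resultant $g$, and put
$$E(u):=\tfrac12a(u,u)+J(u)+\Phi(u)-\langle f,u\rangle,\qquad M:=\ell+\|f\|_{V^*}.$$
The functional $E$ is sequentially weakly lower semicontinuous. On $C$ it equals $H:=F-g$. We extend $H$ from $C$ to a Lipschitz function on $N$ by
$$\widetilde H(q):=H(\pi q)+\|q-\pi q\|.$$

Let $u\in K$ and $r:=\|u-\pi u\|$. Then $E(u)\ge H(\pi u)+\frac c2d(u)^2-Mr$, and $(\mathcal H_5)$ gives $d(u)^2\ge r^2/(2\kappa^2)-1$. So there are $\gamma,b>0$ such that, for all $u\in K$,
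$$E(u)\ge H(\pi u)+r+\gamma r^2-b\ge\widetilde H(Pu)+\gamma\,d(u)^2-b.\tag{4}$$

We use the following minimax theorem of Motreanu and Panagiotopoulos [11, Chapter 3].

**Lemma 3** *Let $I=I_1+I_2$ on $V$, with $I_1$ locally Lipschitz and $I_2$ proper, convex and lower semicontinuous. Assume that $(u_m)$ has a convergent subsequence whenever $I(u_m)$ is bounded and, for some $\varepsilon_m\to0$,*
$$I_1^o(u_m,v-u_m)+I_2(v)-I_2(u_m)\ge-\varepsilon_m\|v-u_m\|,\qquad\forall v\in V.\tag{5}$$
*Let $U$ be a closed ball in a finite-dimensional subspace. Let $S$ be a closed set, disjoint from $\partial U$, which meets the image of every continuous map $U\to V$ fixing $\partial U$ pointwise. If $\sup_UI<\infty$ and $\sup_{\partial U}I<\inf_SI$, there is $u$ with $\inf_SI\le I(u)<\infty$ and*
$$I_1^o(u,v-u)+I_2(v)-I_2(u)\ge0,\qquad\forall v\in V.$$

The next result says that one sufficiently deep well or high peak of $H$, wherever it lies, yields a solution.

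**Proposition 3** *Let $a$ be symmetric and $B:=b+2M^2/c$. Problem $(\mathcal P)$ has a solution if there are a closed ball $U\subset N$ and a point $q_0\in U\cap C$ such that either*

*(i) $\widetilde H>H(q_0)+B$ on $\partial U$, or*

*(ii) $U\subset C$ and $H<H(q_0)-B$ on $\partial U$.*

**Proof.** Put $K_U:=\{u\in K:Pu\in U\}$, and let $(\mathcal P_U)$ be Problem $(\mathcal P)$ with $K_U$ in place of $K$. A solution $u$ of $(\mathcal P_U)$ with $Pu\notin\partial U$ solves $(\mathcal P)$. To see this, test with $u+t(v-u)$ for $v\in K$ and small $t>0$, and use the convexity of $\Phi$.

(i). By (4), $E$ has a minimizer $u$ on $K_U$. It solves $(\mathcal P_U)$ by Lemma 1 (ii). Since $\widetilde H(Pu)-b\le E(u)\le H(q_0)$, we have $Pu\notin\partial U$.

(ii). Let $I_1(u):=\frac12a(u,u)+J(u)-\langle f,u\rangle$, and let $I_2$ equal $\Phi$ on $K_U$ and $+\infty$ elsewhere. The set $S:=q_0+N^\perp$ has the intersection property of Lemma 3, by Brouwer's theorem applied after composition with $P$. By (4),
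$$\inf_SI\ge H(q_0)-b>\max_{\partial U}I.$$

A sequence as in Lemma 3 is bounded by (4), so we may assume that $u_m\rightharpoonup u\in K_U$. Take $v=u$ in (5). Strong convergence in $L^2$ and weak lower semicontinuity of $\Phi$ give $\limsup a(u_m,u_m-u)\le0$. Thus $d(u_m-u)\to0$, and $u_m\to u$ because $\dim N<\infty$.

Lemma 3 now gives a solution $u$ of $(\mathcal P_U)$ with $E(u)\ge H(q_0)-b$. Testing with $Pu\in U\subset C$ yields $c\,d(u)^2\le a(u,u)\le M\,d(u)$. Therefore
$$E(u)\le H(Pu)+\tfrac32M\,d(u)\le H(Pu)+\tfrac32M^2/c.$$
It follows that $H(Pu)\ge H(q_0)-B$, so $Pu\notin\partial U$. □

**Theorem 2** *Let $a$ be symmetric and $N=\mathbb Rw$. A resultant $g$ is safe if*
$$-F^\infty(-w)<g(w)<F^\infty(w),$$
*and it is safe only if the corresponding non-strict inequalities hold.*

**Proof.** The second assertion is Theorem 1. For the first, normalize $\|w\|=1$ and identify $tw$ with $t$, so that $C$ is a closed interval. Let $f$ have resultant $g$, and let $B$ be as in Proposition 3.

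For all large $L$ there are $t,s\in C$ such that
$$\widetilde H(t+L)>H(t)+B,\qquad\widetilde H(s-L)>H(s)+B.$$
Indeed, if $C$ is bounded above, take $t=\max C$ and $L>B$. Otherwise, Lemma 2 gives
$$\sup_{t\in C}\,[H(t+L)-H(t)]\ge L\,\big(F^\infty(w)-g(w)\big),$$
which tends to $+\infty$. The point $s$ is found in the same way.

If $t>s-L$, the interval $U:=[s-L,t+L]$ contains $s$ and $t$. Condition (i) of Proposition 3 holds, with $q_0$ the one of these two points at which $H$ is smaller.

If $t\le s-L$, the interval $U:=[t,s]\subset C$ contains $t+L$ and $s-L$. Condition (ii) holds, with $q_0$ the one of these two points at which $H$ is larger. □

**Theorem 3** *Let $a$ be symmetric. Then*
$$F^\infty(w)=\sup\{g(w):g\text{ is almost safe}\},\qquad\forall w\in N.$$
*Thus $\{g\in N^*:g\le F^\infty\}$ is the closed convex hull of the almost safe set.*

**Proof.** By Theorem 1, it suffices to find, for $w\in N$ and a real $\alpha<F^\infty(w)$, an almost safe $g$ with $g(w)>\alpha$.

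Part 1. We rescale $F$. If $w\in C_\infty$, choose $q_m\in C$ with $[F(q_m+mw)-F(q_m)]/m\to F^\infty(w)$. Otherwise take $q_m=0$. Put
$$C_m:=\frac{C-q_m}m,\qquad G_m(p):=\frac{F(\pi(q_m+mp))-F(q_m)}m\quad(p\in N).$$
The functions $G_m$ and $\operatorname{dist}(\cdot,C_m)$ are uniformly Lipschitz and vanish at $0$. Along a subsequence, they converge locally uniformly on $N$ to functions $G$ and $\rho$. Let $C_*:=\{\rho=0\}$, a closed set containing $0$.

If $w\in C_\infty$, then $w\in C_*$ and $G(w)=F^\infty(w)$. Otherwise the sets $C_m=C/m$ decrease to $C_\infty$, so $w\notin C_*$.

Part 2. We choose $g$. For $\lambda>0$, consider the Moreau envelope
$$G^\lambda(p):=\min_{p'\in C_*}\{G(p')+\lambda\|p-p'\|^2\}.$$
It is locally Lipschitz, since it is $\lambda\|p\|^2$ plus a finite concave function. We have $G^\lambda(0)\le0$, and Part 1 shows that $G^\lambda(w)\to F^\infty(w)$ as $\lambda\to\infty$.

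Fix $\lambda$ with $G^\lambda(w)>\alpha$. At some $s\in(0,1)$, the function $t\mapsto G^\lambda(tw)$ has a derivative larger than $\alpha$. Let $\bar p\in C_*$ attain the minimum defining $G^\lambda(sw)$, and put $g:=2\lambda(sw-\bar p,\cdot)$.

The function $t\mapsto G(\bar p)+\lambda\|tw-\bar p\|^2$ touches $G^\lambda(tw)$ from above at $t=s$. Their derivatives agree there, so $g(w)>\alpha$. The minimality of $\bar p$ also gives
$$G(p)-g(p)+\lambda\|p-\bar p\|^2\ge G(\bar p)-g(\bar p),\qquad\forall p\in C_*.\tag{6}$$

Part 3. Let $f$ be any load with resultant $g$. By (4), the functional
$$E(u)+\frac{2\lambda}m\|Pu-q_m-m\bar p\|^2$$
has a minimizer $u_m\in K$. Put $p_m:=(Pu_m-q_m)/m$ and $\hat p_m:=(\pi u_m-q_m)/m\in C_m$. Then $u_m$ solves $(\mathcal P)$ for the load $f-4\lambda(p_m-\bar p,\cdot)$. It remains to prove that $p_m\to\bar p$.

Compare $u_m$ with $\pi(q_m+m\bar p)$, which equals $q_m+m\bar p+o(m)$ because $\rho(\bar p)=0$. Use the first inequality in (4), subtract $H(q_m)$ and divide by $m$. We obtain
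$$G_m(p_m)-g(\hat p_m)+\gamma m\|p_m-\hat p_m\|^2+2\lambda\|p_m-\bar p\|^2\le G(\bar p)-g(\bar p)+o(1).$$
Since $\|\hat p_m\|\le\|p_m\|$ and $|G_m(p_m)|\le\ell\|p_m\|$, the sequence $(p_m)$ is bounded and $p_m-\hat p_m\to0$. Every cluster point $p$ therefore lies in $C_*$ and satisfies
$$G(p)-g(p)+2\lambda\|p-\bar p\|^2\le G(\bar p)-g(\bar p).$$
By (6), $p=\bar p$. □

To make the thresholds explicit, we introduce the *lower and upper Banach means*
$$\underline\beta:=\lim_{L\to\infty}\inf_{t\in\mathbb R}\frac1L\int_t^{t+L}\beta,\qquad\overline\beta:=\lim_{L\to\infty}\sup_{t\in\mathbb R}\frac1L\int_t^{t+L}\beta.$$

**Corollary 1** *Let $\Omega$ be a connected Lipschitz domain, $V=H^1(\Omega)$ and $a(u,v)=\int_\Omega\nabla u\cdot\nabla v\,dx$.*

*(i) If $\Phi=0$, the mean $\bar f$ is safe when $\underline\beta<\bar f<\overline\beta$, and is not safe when $\bar f\notin[\underline\beta,\overline\beta]$.*

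*(ii) If $\Phi$ is the indicator function of $\{u\ge0\text{ on }\partial\Omega\}$, then $\bar f$ is safe below, and is not safe above, the number*
$$\lim_{L\to\infty}\sup_{t\ge0}\frac1L\int_t^{t+L}\beta.$$

**Proof.** Apply Theorem 2 with $w=1$. Here $F(t)=|\Omega|\,j(t)$ on $C=\mathbb R$ and on $C=[0,\infty)$ respectively. □

**Corollary 2** *Let $a$ be symmetric and $\Phi=0$. Suppose that there are constant functions $s_m\in N$ (possibly zero) and numbers $L_m\to\infty$ such that $s\mapsto[j(s_m+L_ms)-j(s_m)]/L_m$ converges pointwise to*
$$\overline\beta s^+-\underline\beta s^-\qquad\text{or to}\qquad\underline\beta s^+-\overline\beta s^-.$$
*Then*
$$F^\infty(w)=Z(w):=\int_\Omega(\overline\beta w^+-\underline\beta w^-)\,dx.$$
*Whatever $\dim N$ is, $g$ is safe if $g<Z$ on $N\setminus\{0\}$, and only if $g\le Z$.*

**Proof.** For each $\varepsilon>0$ there is $c_\varepsilon$ such that
$$j(s+t)-j(s)\le\overline\beta t^+-\underline\beta t^-+\varepsilon|t|+c_\varepsilon,\qquad\forall s,t\in\mathbb R.$$
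Hence $F^\infty\le Z$.

The uniformly Lipschitz functions $G_m(p):=[F(s_m+L_mp)-F(s_m)]/L_m$ converge locally uniformly to $Z(p)$ in the first case and to $-Z(-p)$ in the second. Since $\sigma(L_m,w)/L_m\ge\max\{G_m(w),-G_m(-w)\}$, we get $F^\infty\ge Z$.

If $g<Z$ on the unit sphere of $N$, the ball with centre $q_0=s_m$ and radius $L_m$ satisfies condition (i), respectively (ii), of Proposition 3 for large $m$. Necessity follows from Theorem 1. □

**Remark 2** (i) For $\beta(s)=\arctan s+t\cos s$ with any $t\in\mathbb R$, Corollary 2 gives the threshold $\frac\pi2\|w\|_{L^1}$. At the first Dirichlet eigenvalue, the sufficient condition discussed for this law in [3] is therefore sharp, however large $t$ is.

(ii) Let $\beta$ take independent, equally likely values $\pm1$ on the intervals $[i,i+1)$, $i\in\mathbb Z$. Almost surely $j(t)=o(|t|)$, so the sufficient conditions of [1] and [5] fail for every $g\ne0$. Almost surely, too, for each $m$ some block of $m$ minus signs is followed by $m$ plus signs. Corollary 2 applies with $s_m$ the junction of these blocks and $L_m=\sqrt m$. A free plate thus carries every load with $\langle f,w\rangle<\|w\|_{L^1}$ for all affine $w\ne0$.

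(iii) The end points in Theorem 2 may or may not be safe. Take $\beta=0$ and $\beta=\arctan$ in Corollary 1 (i).

**Remark 3** The condition $g<F^\infty$ on $N\setminus\{0\}$ does not imply safety when $\dim N=2$. Take $V=H^2(-1,1)$, $a(u,v)=\int u''v''$ and $\Phi=0$. Let $\beta$ be odd and equal on $\mathbb R_+$ to the characteristic function of
$$Y:=\bigcup_{m\ge m_0}[2^m,2^m+m].$$
Using $q=\pm2^m$ and $L=\sqrt m$, we find $F^\infty(w)\ge\max\{\int w^+,\int w^-\}\ge\frac12\|w\|_{L^1}$. So $f:=\frac14\operatorname{sign}x$ satisfies the strict condition.

Suppose that $u$ solves $(\mathcal P)$. Testing with $q:=Pu$ gives $\|u-q\|_{L^\infty}\le R$, with $R$ independent of $m_0$. Put $X_\pm:=\{x:\pm u(x)\in Y\}$. We have $\langle f,x\pm1\rangle=\frac14$, while $j^o(u,x\pm1)$ is at most $2$ on $X_\pm$ and at most $0$ elsewhere. Hence $|X_\pm|\ge\frac18$.

For large $m_0$, the affine function $q$ therefore changes sign, $T:=|q'|\ge2^{m_0}-R$, and $|q|\le2T$. It follows that
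$$|X_+|\le\frac1T\sum_{m\ge m_0,\ 2^m\le2T+R}(m+2R)=O\Big(\frac{\log^2T}T\Big).$$
This is a contradiction when $m_0$ is large.

We finish with the converse of Proposition 2.

**Proposition 4** *Let $N$ consist of the constants, let $\Phi=0$, and let $\beta$ be continuous. If $\beta^\flat<\bar f<\beta^\sharp$, then $\bar f$ is safe, whether or not $a$ is symmetric.*

**Proof.** Let $f$ have mean $\bar f$. The form $a$ is coercive on $W:=\{z\in V:\int_\Omega z=0\}$, which is a closed complement of $N$. For $\xi\in L^2$, the Lax–Milgram lemma defines $T\xi\in W$ by
$$a(T\xi,v)=\langle f,v\rangle-\int_\Omega\xi v\,dx,\qquad\forall v\in W.$$
The map $T:L^2\to L^2$ is continuous and compact. There is $R$ such that $\|T\xi\|_{L^2}\le R$ whenever $|\xi|\le k$.

Put $\lambda(t,z):=|\Omega|^{-1}\int_\Omega\beta(t+z)\,dx-\bar f$. For some $\varepsilon>0$ there are arbitrarily long intervals on which $\beta\le\bar f-\varepsilon$, and others on which $\beta\ge\bar f+\varepsilon$. By Chebyshev's inequality, the centres $t_0,t_1$ of two sufficiently long ones satisfy
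$$\lambda(t_0,z)<0<\lambda(t_1,z)\qquad\text{for }\|z\|_{L^2}\le R.$$
Let $t_s:=(1-s)t_0+st_1$, and let $\Pi$ be the projection of $\mathbb R$ onto $[0,1]$. By Schauder's theorem, the map
$$(s,z)\mapsto\big(\Pi(s-\lambda(t_s,z)),\ T\beta(t_s+z)\big)$$
has a fixed point in $[0,1]\times\{\|z\|_{L^2}\le R\}$. The sign conditions exclude $s=0$ and $s=1$, so $\lambda(t_s,z)=0$. Thus $u:=t_s+z$ satisfies $Au+\beta(u)=f$ on both $W$ and $N$, and solves $(\mathcal P)$. □

**Remark 4** Let $N$ consist of the constants, let $\Phi=0$, and let $\beta$ be uniformly continuous. We obtain four intervals, the open ones possibly empty:
$$\Big(\limsup_{-\infty}\beta,\ \liminf_{+\infty}\beta\Big)\subset(\beta^\flat,\beta^\sharp)\subset(\underline\beta,\overline\beta)\subset[\inf\beta,\sup\beta].$$
The first and last are the classical sufficient and necessary conditions. Up to end points, the second is the set of means safe for all forms satisfying $(\mathcal H_1)$ on all admissible spaces $V$, and the third is the set of means safe for any one symmetric form. For $\beta(s)=\arctan s+2\sin s$, the second is empty and the third is $(-\pi/2,\pi/2)$. Hence symmetry cannot be omitted from Theorem 2.
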